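# A Spanning-Tree Rounding Method for Optimal Transmission Switching in Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a convex relaxation of the optimal transmission switching (OTS) problem certifies the existence of a good topology. The fixed lines are assumed to form a connected spanning subgraph. It is proven that every fractional choice of line statuses can be rounded to an on/off topology, with the dispatch unchanged, so that the angle difference across every closed line moves by a local quantity times a polylogarithm of the network size. The rounding closes the lines of a random spanning tree together with independently sampled lines. This gives a polynomial-time algorithm for the OTS whose cost is at most the optimum and whose line overload is $O(H\sqrt{k}+H^2\log^2 n_l)$. Here $n_l$ is the number of lines, $H$ measures the length of fixed detours and the spread of the line parameters, and $k$ is the number of flexible lines whose McCormick bounds leave the flow direction undetermined. The term $\sqrt{k}$ is optimal up to a constant: overload $c\sqrt{n_l}$ is NP-hard to achieve even when $H=1$. Moreover, the best possible big-$M$ values can leave a gap of the same order. For bounded $H$, the worst-case strength of the formulation is therefore decided, up to a polylogarithmic term, by the signs of its bounds.

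## I. Introduction

Opening a transmission line redistributes power over the whole grid and can make a cheaper dispatch feasible. The optimal transmission switching (OTS) problem [1] selects the topology and the dispatch together. It is NP-hard on very restricted networks, and its cost is hard to approximate when the line limits must hold exactly [2], [3]. Exact methods rely on a mixed-integer formulation with big-$M$ or McCormick inequalities [4], and much effort has gone into strengthening its convex relaxation. A recent survey is given in [5].

Fattahi, Lavaei, and Atamtürk [6] proved that the smallest valid big-$M$ values are hard to compute and to approximate. For systems with a fixed connected spanning subgraph, they obtained valid values from shortest paths and reported large speedups. Pineda *et al.* [7] tightened these values by solving bounding problems, which produce asymmetric bounds. Valid inequalities have been derived from cycles, nodes, and angle differences [3], [8], [9]. These methods shrink the relaxation, but they do not bound the distance from a relaxed solution to an actual operating point. The question behind them thus remains: what must the bounds satisfy for the relaxation to be provably strong?

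Two other lines of work are close to this question. For devices with continuously adjustable impedance, Sahraei-Ardakani and Hedman [10] observed that dispatch becomes a linear program once the signs of the angle differences are fixed. Their solutions use intermediate susceptances, which a switch cannot provide. Talkington, Ostrovskii, and Molzahn [11] rounded fractional statuses independently over a fixed backbone and bounded the total energy of the resulting flow. They left line limits and controllable generation for future work. Line limits are a real obstacle: as shown below, independent rounding can overload a line by a factor of order $\sqrt{n_l}$, where $n_l$ is the number of lines.

In this work, it is proven that this obstacle disappears if the lines of one random spanning tree are closed in addition to the independently sampled lines. The error on every closed line is then polylogarithmic in $n_l$, with a scale set by single-line quantities (Theorem 2). Hence, on/off switches can imitate continuously adjustable susceptances on networks of arbitrary topology. The theorem leads to an approximation algorithm for the OTS with line limits and controllable generation (Theorem 3).

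The consequences are easiest to state when the lines have comparable parameters and every flexible line has a short fixed detour. Suppose that the bounds determine the flow direction on all but $k$ flexible lines.

- A solution costing at most the optimum, with overload $O(\sqrt{k}+\log^2 n_l)$, can be found in randomized polynomial time. The term $\sqrt{k}$ can be removed by solving $2^k$ convex programs.
- The order $\sqrt{k}$ is the best possible in polynomial time, since overload $c\sqrt{n_l}$ is NP-hard to achieve for some constant $c>0$ (Theorem 1).
- The optimal big-$M$ values of [6] can leave an overload gap of order $\sqrt{n_l}$ (Example 1).

The sampling distribution used here is known. It is the regularized determinantal point process of Dereziński, Liang, and Mahoney [12], who also decomposed it into a determinantal sample and independent coins. Its unbiasedness is the identity behind volume sampling and determinantal averaging [13], [14]. Those works bound aggregate errors of least-squares estimators. Coordinate-wise bounds are known for certain dense sketches and can fail for leverage-score sampling [15]. The new ingredient is a high-probability bound for each line, which holds even when the sampled Laplacian is not a close spectral approximation of the fractional one. Its proof uses a summation by parts in the manner of Stein's method [16], followed by an absorption step of the kind used in stochastic homogenization [17].

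## II. Problem Formulation

Consider a network with bus set $\mathcal B$ and line set $\mathcal L$, where $|\mathcal L|=n_l$ and parallel circuits are allowed. The $n_s$ lines in $\mathcal S\subseteq\mathcal L$ are *flexible*. The other lines are *fixed* and form a connected spanning subgraph. Line $e$ has susceptance $B_e>0$, rating $f_e^{\max}>0$, and an arbitrary reference direction.

One bus is given angle zero, and its coordinate is deleted from all bus vectors. Let $a_e$ be the incidence vector of line $e$, so that $a_e^\top\Theta$ is the angle difference across $e$. Let $q(\mathbf p)$ be the vector of generation minus demand under the dispatch $\mathbf p$, and let $C(\mathbf p)$ be a linear or convex quadratic cost. With the convention $x_e=1$ for fixed lines, the OTS is

$$
\begin{aligned}
\underset{\mathbf f,\mathbf x,\Theta,\mathbf p}{\text{minimize}}\quad & C(\mathbf p)\\
\text{s.t.}\quad & x_e\in\{0,1\}, && e\in\mathcal S, && \text{(1a)}\\
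& \mathbf p^{\min}\le \mathbf p\le \mathbf p^{\max},\quad \mathbf 1^\top\mathbf p=\textstyle\sum_{i\in\mathcal B}d_i, && && \text{(1b)}\\
& |f_e|\le f_e^{\max}x_e, && e\in\mathcal L, && \text{(1c)}\\
& f_e=x_eB_e\,a_e^\top\Theta, && e\in\mathcal L, && \text{(1d)}\\
& \textstyle\sum_{e\in\mathcal L}f_ea_e=q(\mathbf p), && && \text{(1e)}
\end{aligned}
$$

where

- (1a) makes each flexible line open or closed;
- (1b) keeps the generators within their limits and covers the demands $d_i$;
- (1c) imposes the line ratings;
- (1d) and (1e) are the DC power flow equations.

A cardinality constraint on the switches is discussed in Remark 4.

**Definition 1.** A solution is *balanced* if it satisfies all constraints except possibly (1c). Its *overload* is $\max_e|f_e|/f_e^{\max}$.

For $\mathbf s\in[0,1]^{\mathcal S}$, extended by $s_e=1$ on the fixed lines, define

$$L(\mathbf s)=\sum_{e\in\mathcal L}s_eB_ea_ea_e^\top .$$

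Then $L(\mathbf s)\succeq L(\mathbf 0)\succ0$. A topology $\mathbf x$ and a dispatch satisfying (1b) determine a unique balanced solution through $\Theta=L(\mathbf x)^{-1}q(\mathbf p)$. For every line $g$, set

$$\rho_g=B_g\,a_g^\top L(\mathbf 0)^{-1}a_g,\qquad \lambda_g=\min\{1,\rho_g\}.$$

Thus $\rho_g$ is the effective reactance of the fixed subgraph between the endpoints of $g$, divided by the reactance of $g$. Let $\rho=\max_{e\in\mathcal S}\rho_e$ and $\lambda=\min\{1,\rho\}$.

Some results are also stated with one coarser parameter. Let $h$ be the smallest number such that the endpoints of each flexible line are joined by a path of at most $h$ fixed lines, and define

$$H=h\cdot\frac{\max_e B_e}{\min_e B_e}\cdot\frac{\max_e f_e^{\max}}{\min_e f_e^{\max}}.$$

An effective reactance is at most the reactance of any path, so $\rho\le H$.

The proofs of the lemmas and theorems are collected in the Appendix.

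## III. Limits of the Linearized OTS

Write $\Delta_e=B_ea_e^\top\Theta$. For each flexible line, suppose that an interval $[l_e^0,u_e^0]$ is given for $\Delta_e$ when the line is open, and an interval $[l_e^1,u_e^1]\subseteq[-f_e^{\max},f_e^{\max}]$ when it is closed. The *McCormick relaxation* replaces (1a), (1c), and (1d) on the flexible lines by

$$
0\le x_e\le1,\qquad l_e^1x_e\le f_e\le u_e^1x_e,\qquad l_e^0(1-x_e)\le \Delta_e-f_e\le u_e^0(1-x_e). \tag{2}
$$

The bounds are called *valid* if some optimal solution of (1) satisfies them. In that case the value of the relaxation is at most the optimal cost.

Let $M_e$ be the largest absolute value of the four bounds of line $e$. The shortest-path bounds of [6] are

$$u_e^0=-l_e^0=B_e\,\mathrm{dist}_e,\qquad u_e^1=-l_e^1=\min\{f_e^{\max},B_e\,\mathrm{dist}_e\},$$

where $\mathrm{dist}_e$ is the distance between the endpoints of $e$ in the fixed subgraph with lengths $f_g^{\max}/B_g$.

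**Definition 2.** A flexible line is *oriented* if its four bounds are all nonnegative or all nonpositive. The number of flexible lines that are not oriented is denoted by $k$.

Symmetric bounds orient a line only if they vanish. The next example shows that they can be weak even when they cannot be improved.

**Example 1.** Let $N\ge4$. Join buses $a$ and $b$ by a fixed line $g$ and by $N$ internally disjoint paths of $N$ steps each. Each step consists of a fixed line in parallel with a flexible line. All susceptances and ratings equal 1, so $H=1$ and $n_l=2N^2+1$. Every bus has demand $N$, a generator of capacity $N$ with unit marginal cost, and a free generator. The free capacity is $3N/2$ at $a$, $N/2$ at $b$, and $N$ elsewhere. All minimum outputs are zero.

In every topology, it is feasible to give one internal bus the angle $\pm1$ and all other buses the angle 0. The tightest bounds that hold on the whole feasible set are therefore $\pm1$ for both statuses.

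With these bounds, the point with $\Theta=0$ and $x_e=f_e=1/2$ on all flexible lines satisfies the relaxation at zero cost. A balanced solution of zero cost must transfer $N/2$ from $a$ to $b$. The paths have total effective susceptance at most 2 in every topology, so $g$ carries at least $N/6$. Matching the cost of the relaxation thus requires overload $\Omega(\sqrt{n_l})$.

No efficient method avoids a loss of this order.

**Theorem 1.** *There is a constant $c>0$ for which it is NP-hard to distinguish between the following cases:*

- *the OTS is feasible;*
- *every balanced solution has overload greater than $c\sqrt{n_l}$.*

*This holds for instances with unit susceptances and ratings, $n_s=\Theta(n_l)$, and every flexible line parallel to a fixed line, so that $H=1$.*

**Remark 1.** Parallel circuits are not essential. Replace every line by two lines in series, and make one of the two flexible if the original line was flexible. The flows are unchanged, the graph is simple, and $H=3$.

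The loss could come from relaxing the binary variables or from linearizing the products in (1d). The next section shows that the first of these steps loses little.

## IV. Rounding with a Fixed Connected Spanning Subgraph

Consider fractional statuses $\mathbf s$, meaning that line $e$ operates with susceptance $s_eB_e$. The objective is to find a topology that has nearly the same angle differences under the same injections. Closing each line independently with probability $s_e$ does not achieve this.

**Example 2.** Join $a$ and $b$ by a fixed line $g$ and by $N$ paths of $2N$ fixed lines each. Add a flexible line with $s_e=1/2$ in parallel with every odd step. All susceptances equal 1. Choose the injections so that the angle drops by 1 on odd steps and rises by 1 on even steps. Then $f_g=0$.

After rounding, the flow on every step of path $j$ changes by a common amount $I_j$. Let $r_j=\sum_e(1+x_e)^{-1}$, summed over the flexible lines of that path. Kirchhoff's laws give

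$$(3/2+I_j)r_j+N(I_j-1)=f_g,\qquad \sum_jI_j=-f_g,$$

and hence

$$f_g\Big(1+\sum_j\frac1{r_j+N}\Big)=\sum_j\frac{3r_j/2-N}{r_j+N}.$$

Under independent rounding, Hoeffding's inequality gives $r_j=(3/4+o(1))N$ for all $j$ with probability tending to 1. Therefore $f_g=(1/22+o(1))N$, which is of order $\sqrt{n_l}$.

The failure is caused by a bias, since the angles are nonlinear in $\mathbf x$. The following procedure removes the bias exactly.

**Definition 3.** The *tree rounding* of $\mathbf s$ is the random topology $\mathbf x$ obtained as follows.

1. Draw a spanning tree $T$ of the whole network with probability proportional to $\prod_{e\in T}s_eB_e$.
2. Independently, mark each flexible line $e$ with probability $s_e$.
3. Close a flexible line if and only if it is marked or belongs to $T$.

Weighted spanning trees can be sampled in polynomial time [18]. The next lemma is the network form of the decomposition in [12].

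**Lemma 1.** *The tree rounding has distribution*

$$\mu(\mathbf x)=\frac{\det L(\mathbf x)}{\det L(\mathbf s)}\prod_{e\in\mathcal S}s_e^{x_e}(1-s_e)^{1-x_e}. \tag{3}$$

Fix a failure probability $\delta\in(0,1)$. Let $m$ be the smallest even integer with $m\ge\max\{4,\log_2(n_l/\delta)\}$, and define

$$\Phi=68\,(1+\rho m)\sqrt{m(1+\lambda m)}. \tag{4}$$

For $\delta=1/n_l$, one has $\Phi=O((1+\rho)\log^2n_l)$ in general, and $\Phi=O(\sqrt{\log n_l})$ when $\rho m\le1$.

**Theorem 2.** *Let $\mathbf s\in[0,1]^{\mathcal S}$, let $\mathbf x$ be its tree rounding, and let $q$ be any injection vector. Set $\Theta^{\mathbf s}=L(\mathbf s)^{-1}q$, $\Theta^{\mathbf x}=L(\mathbf x)^{-1}q$, and*

$$Z=\max_{e:\,0<s_e<1}\sqrt{B_e}\,|a_e^\top\Theta^{\mathbf s}|,$$

*with $Z=0$ if $\mathbf s$ is binary. Then $\mathbb E\,\Theta^{\mathbf x}=\Theta^{\mathbf s}$. Furthermore, with probability at least $1-\delta$, every closed line $g$, fixed or flexible, satisfies*

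$$B_g\,\big|a_g^\top(\Theta^{\mathbf x}-\Theta^{\mathbf s})\big|\le\Phi\sqrt{\lambda_gB_g}\;Z. \tag{5}$$

*If $L(\mathbf 1)\preceq\kappa L(\mathbf 0)$, then $\Phi$ can be replaced by $8\kappa m$.*

The quantity $Z$ is a maximum over single lines. The bound does not involve the total demand, the total energy, or the algebraic connectivity. In Example 2, one has $Z=1$ and $\kappa=2$, so tree rounding reduces the error from order $N$ to $O(\log N)$.

**Remark 2.** Suppose that (1a) is relaxed to $0\le x_e\le1$ while the bilinear equation (1d) is kept. Then (1c) and (1d) imply $|\Delta_e|\le f_e^{\max}$ whenever $x_e>0$. By Theorem 2, every feasible point of this continuous problem yields a balanced solution with the same dispatch and

$$|f_g|\le f_g^{\max}+\Phi\sqrt{\lambda_gB_g}\,\max_{e\in\mathcal S}\frac{f_e^{\max}}{\sqrt{B_e}}\qquad\text{for all }g.$$

This statement requires no big-$M$ values and no information on flow directions.

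## V. OTS with Oriented Bounds

A solution of the McCormick relaxation describes a fractional susceptance on line $e$ exactly when $f_e$ lies between $0$ and $\Delta_e$. By (2), this always holds on an oriented line, because $f_e$ and $\Delta_e-f_e$ cannot have opposite signs. This is the sign observation of [10] in the present setting. Combining it with tree rounding gives the following method.

> **Algorithm 1:** Rounding method for the linearized OTS
>
> **Data:** an OTS instance and bounds for its flexible lines.
> **Result:** a balanced solution.
>
> 1. Find an optimal solution $(\hat{\mathbf f},\hat{\mathbf x},\hat\Theta,\hat{\mathbf p})$ of the McCormick relaxation, and set $\hat\Delta_e=B_ea_e^\top\hat\Theta$.
> 2. For each $e\in\mathcal S$, set $s_e=\hat f_e/\hat\Delta_e$ if this ratio is defined and lies in $[0,1]$. Otherwise, set $s_e=1$.
> 3. Draw the tree rounding $\mathbf x$ of $\mathbf s$.
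> 4. Return the balanced solution determined by $\mathbf x$ and $\hat{\mathbf p}$.

Step 1 is a linear or convex quadratic program, so the algorithm runs in randomized polynomial time. The vector being rounded is $\mathbf s$, which generally differs from $\hat{\mathbf x}$.

**Theorem 3.** *Suppose that the relaxation is feasible. Algorithm 1 returns a balanced solution whose cost equals the value of the relaxation, and is therefore at most the optimal cost if the bounds are valid. With probability at least $1-\delta$, every line $g$ satisfies*

$$
|f_g|\le \bar f_g+\sqrt{\lambda_gB_g}\left[\Phi\max_{e\in\mathcal S}\frac{M_e}{\sqrt{B_e}}+\Big(\sum_{e\in\mathcal S\text{ not oriented}}\frac{M_e^2}{B_e}\Big)^{1/2}\right], \tag{6}
$$

*where $\bar f_g=f_g^{\max}$ for fixed lines and $\bar f_g=M_g$ for flexible lines. The second term in the brackets can be removed, with cost still at most the optimum for valid bounds, by solving $2^k$ convex programs in Step 1.*

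*In particular, if the bounds are at least as tight as the shortest-path bounds and $\delta=1/n_l$, the overload is*

$$O\big(H\sqrt k+H^2\log^2n_l\big). \tag{7}$$

*If $H$ and the bus degrees are bounded, the overload is $O(\sqrt k+\log n_l)$.*

In (6), the oriented lines contribute through a maximum, whereas the other lines contribute through a Euclidean norm. Since $k\le n_l$, Theorem 1 shows that no randomized polynomial-time algorithm can replace $\sqrt k$ in (7) by $o(\sqrt k)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Thus the hard instances of Theorem 1 would admit polylogarithmic overload if the flow directions of a feasible solution were revealed.

The guarantee becomes nearly exact for many weak flexible lines over a strong fixed grid. Assume that $k=0$, that $\rho m\le1$, that $M_e\le f_e^{\max}$ on $\mathcal S$, and that

$$\lambda_gB_g\max_{e\in\mathcal S}\frac{M_e^2}{B_e}\le\frac{\epsilon^2(f_g^{\max})^2}{m}\qquad\text{for all }g.$$

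Then $\Phi\le193\sqrt m$, and (6) gives overload $1+O(\epsilon)$.

**Remark 3.** Partial progress toward orienting a line also helps. Define the *smaller side* of its bounds as

$$\epsilon_e=\max\big\{0,\ \min\{\max(u_e^0,u_e^1),\ \max(-l_e^0,-l_e^1)\}\big\},$$

which vanishes exactly on oriented lines. Modify the "otherwise" case of Step 2 to choose the value $s_e\in\{0,1\}$ that minimizes $|\hat f_e-s_e\hat\Delta_e|$. If $L(\mathbf 1)\preceq\kappa L(\mathbf 0)$, the bracket in (6) can then be replaced by

$$8\kappa m\max_{e\in\mathcal S}\frac{M_e}{\sqrt{B_e}}+\Big(\kappa\sum_{e\in\mathcal S}\frac{\epsilon_e^2}{B_e}\Big)^{1/2},$$

as proven in Appendix C. This gives a concrete target for asymmetric bound strengthening methods such as [7].

**Remark 4.** The model of [6] also allows the constraint $\sum_{e\in\mathcal S}x_e\ge r$, which Algorithm 1 does not preserve exactly. Suppose that this constraint is included in the relaxation, that all lines are oriented, and that the four bounds of each line have absolute value at least $M_e/\beta>0$. Then (2) gives $|\hat\Delta_e|\ge M_e/\beta$ and $|\hat\Delta_e-\hat f_e|\le M_e(1-\hat x_e)$, so $1-s_e\le\beta(1-\hat x_e)$. The expected number of open lines is at most $\beta(n_s-r)$.

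**Remark 5.** A polynomial dependence on $H$ is unavoidable when the cost of this relaxation is to be matched, even for $k=0$. Consider a ladder with $N$ rungs and unit susceptances. The rails are fixed and have rating $N$. The rungs have rating 1, and only the last rung is fixed. One end of the first rung has a free generator, and the other end has a demand of $N/2$ and a costly generator.

Every rung has a nonnegative angle difference in every topology, so zero lower bounds and shortest-path upper bounds are valid. The relaxation attains zero cost with flow $1/2$ on every rung and $x_e=1/2$ on the flexible rungs, since the fixed lines are then at most half loaded. In a balanced solution of zero cost, the network beyond the first closed rung has reactance at least 2, so that rung carries at least $N/3$. As $H<2N^2$, the overload is $\Omega(\sqrt H)$.

## VI. Conclusion

This paper relates the bounds in a linearized OTS formulation to the quality of the topologies that can be recovered from its relaxation. Tree rounding converts fractional susceptances into on/off decisions without bias and with a polylogarithmic error on every closed line. For networks with bounded $H$, this gives overload $O(\sqrt k+\log^2n_l)$ at no more than the optimal cost, where $k$ is the number of flexible lines of undetermined direction. The order $\sqrt k$ is optimal for polynomial-time algorithms, and optimal symmetric big-$M$ values do not remove it.

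The guarantees are worst-case statements that relax the line ratings. Their constants have not been optimized, and no numerical performance is claimed. It remains open whether the logarithmic factors can be replaced by a constant, and whether a different rounding can remove the dependence of Theorem 2 on $\rho$ and on the ratios of the susceptances.

## Appendix

### A. Proof of Theorem 1

By [19], there is a rational $\gamma\in(0,1)$ for which the following problem is NP-hard. Given a 3-regular graph on $N$ vertices and an integer $t$, distinguish a maximum cut of size at least $t$ from a maximum cut of size at most $t-\gamma N$. It may be assumed that $N$ is large and that $N/2\le t\le3N/2$.

Following Alon and Naor [20], let $Q$ be the vertex set and let $P$ contain both orientations of every edge, so that $|P|=3N$. Define $A\in\{0,\pm1\}^{P\times Q}$ by placing $+1$ in column $u$ and $-1$ in column $v$ of row $(u,v)$. Each row has two nonzero entries and each column has six. Therefore

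$$A\mathbf 1=0,\qquad A^\top\mathbf 1=0,\qquad \|A\|^2\le12,\qquad \max_{\sigma,\tau}\sigma^\top A\tau=4\,\mathrm{maxcut}, \tag{8}$$

where $\sigma$ and $\tau$ range over sign vectors. Fix an integer $K$ with $18/K^2\le\gamma$.

*Step 1: a two-terminal block.* The signs in $A$ are realized by the standard double cover [21]. The block has terminals $o^+,o^-$ and buses $v^+,v^-$ for each $v\in P\cup Q$. Its lines, all of unit susceptance and rating, are:

- fixed lines $o^+i^+$ and $o^-i^-$ for each $i\in P$;
- fixed lines $i^+j^+$ and $i^-j^-$ if $A_{ij}=1$;
- fixed lines $i^+j^-$ and $i^-j^+$ if $A_{ij}=-1$;
- $K$ fixed lines and one flexible line, of status $x_v$, between $v^+$ and $v^-$ for each $v\in P\cup Q$.

The injection is $+1$ at $j^+$ and $-1$ at $j^-$ for $j\in Q$, and zero at $i^\pm$ for $i\in P$.

Up to a common shift, assign angles $\pm\eta$ to $o^\pm$, $\pm\alpha_i$ to $i^\pm$, and $\pm\beta_j$ to $j^\pm$. Power balance at all internal buses is then equivalent to

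$$D_P\alpha-A\beta=\eta\mathbf 1,\qquad D_Q\beta-A^\top\alpha=\mathbf 1, \tag{9}$$

where $D_P=\mathrm{diag}(2K+3+2x_i)$ and $D_Q=\mathrm{diag}(2K+6+2x_j)$. In each row of (9), the diagonal entry exceeds the sum of the absolute values of the other entries by at least $2K$. Hence (9) has a unique solution, and

$$\|(\alpha,\beta)\|_\infty\le\frac{\max\{1,|\eta|\}}{2K}. \tag{10}$$

Let $Y=D_P-AD_Q^{-1}A^\top$. By (8), $Y\succeq2KI$. The flow that enters the block at $o^-$ and leaves it at $o^+$ is $\sum_i(\alpha_i-\eta)=J-G\eta$, where

$$J=\mathbf 1^\top Y^{-1}AD_Q^{-1}\mathbf 1,\qquad G=3N-\mathbf 1^\top Y^{-1}\mathbf 1\in[3N/2,\,3N].$$

*Step 2: the block encodes a cut.* Put $\sigma_i=1-2x_i$ and $\tau_j=1-2x_j$. For suitable constants $c_P$ and $c_Q$,

$$D_P^{-1}\mathbf 1=c_P\mathbf 1+\frac{\sigma}{(2K+3)(2K+5)},\qquad D_Q^{-1}\mathbf 1=c_Q\mathbf 1+\frac{\tau}{(2K+6)(2K+8)}.$$

Let $\omega$ be the reciprocal of the product of the two denominators, so that $\omega\le1/2800$. The identity $Y^{-1}=D_P^{-1}+D_P^{-1}AD_Q^{-1}A^\top Y^{-1}$ and the zero row and column sums of $A$ give

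$$J/\omega=\sigma^\top A\tau+\sigma^\top AD_Q^{-1}A^\top Y^{-1}A\tau. \tag{11}$$

The last term has absolute value at most

$$\sqrt{3N}\,\sqrt N\,\frac{12^{3/2}}{4K^2}=\frac{18N}{K^2}\le\gamma N.$$

Set $J_0=\omega(4t-\gamma N)\in(0,6\omega N]$. Three facts follow from (8) and (11).

- If $\mathrm{maxcut}\ge t$, some topology of the block has $J_0\le J\le7\omega N$.
- If $\mathrm{maxcut}\le t-\gamma N$, every topology has $J\le J_0-2\omega\gamma N$.
- The topology with all flexible lines open has $J=0$, because $A\tau=A\mathbf 1=0$.

*Step 3: a chain of blocks.* Take buses $o_0,\dots,o_N$. For $\ell=1,\dots,N$, place a copy of the block with $o^-=o_{\ell-1}$ and $o^+=o_\ell$. Add a fixed unit line $g$ from $o_0$ to $o_N$. Inject $J_0$ at $o_0$ and $-J_0$ at $o_N$. All injections are prescribed, using demands and generators of fixed output, and the cost is zero. The fixed lines connect all buses, and

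$$n_l=(4K+22)N^2+1,\qquad n_s=4N^2.$$

Fix a topology, and let $J_\ell$ and $G_\ell$ be the parameters of block $\ell$. The terminals are balanced if each block carries $J_0-f_g$, that is, if

$$\eta_\ell=-b_\ell+f_g/G_\ell,\qquad\text{where } b_\ell=(J_0-J_\ell)/G_\ell.$$

The power flow equation on $g$ reads $f_g=-2\sum_\ell\eta_\ell$. These equations are solved by

$$f_g=\frac{2\sum_\ell b_\ell}{1+2\sum_\ell1/G_\ell}, \tag{12}$$

whose denominator lies in $[1,7/3]$. This constructs a solution of all power flow equations, and that solution is unique.

Suppose that $\mathrm{maxcut}\le t-\gamma N$. Then $b_\ell\ge2\omega\gamma/3$ for all $\ell$ in every topology. By (12), $f_g\ge4\omega\gamma N/7$, which exceeds $c\sqrt{n_l}$ for a suitable constant $c>0$.

Suppose that $\mathrm{maxcut}\ge t$. Each block then has one topology with $b_\ell\in[-5\omega,0]$ and another with $b_\ell\in[0,5\omega]$. Process the blocks in order, choosing the first topology if the partial sum of the $b_\ell$ is positive and the second otherwise. This keeps $|\sum_\ell b_\ell|\le5\omega$. Hence $|f_g|\le10\omega$ and $|\eta_\ell|\le15\omega\le1/2$. By (10), all $\alpha_i$ and $\beta_j$ have absolute value at most $1/2$. Every line therefore carries at most 1, and the OTS is feasible. ∎

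### B. Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** By the matrix-tree theorem, $\det L(\mathbf s)=\sum_T\prod_{e\in T}s_eB_e$. Let $b(\mathbf x)$ denote the product in (3), with $0^0=1$. The probability of drawing $T$ and returning $\mathbf x$ is zero unless all lines of $T$ are closed in $\mathbf x$. In that case it equals $b(\mathbf x)\prod_{e\in T}B_e/\det L(\mathbf s)$. Summing over these trees and applying the matrix-tree theorem to $L(\mathbf x)$ gives (3). ∎

Write $v_e=\sqrt{B_e}\,a_e$, and write $\|X\|_m=(\mathbb E|X|^m)^{1/m}$ for a random variable $X$. Let $\Lambda(\mathbf x)$ be the smallest number such that $L(\mathbf s)\preceq\Lambda(\mathbf x)L(\mathbf x)$.

**Lemma 2.** *Under tree rounding, $\|\Lambda\|_m\le2+32\rho m$.*

*Proof.* The following form of the matrix Chernoff inequality is used [22, Theorem 1.1]. If independent positive semidefinite $d\times d$ matrices have norm at most $R$ and their expectations sum to $I$, then their sum dominates $I/2$ with probability at least $1-d\exp(-1/(8R))$.

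Let $\xi\le\mathbf x$ be the vector of independent marks in Definition 3. For $t\ge1$, put $L_t=(t-1)L(\mathbf 0)+L(\mathbf s)$, which dominates both $tL(\mathbf 0)$ and $L(\mathbf s)$. For $e\in\mathcal S$, the matrices $\xi_eL_t^{-1/2}v_ev_e^\top L_t^{-1/2}$ have norm at most $\rho/t$. Split the deterministic matrix $tL_t^{-1/2}L(\mathbf 0)L_t^{-1/2}$ into equal parts that obey the same bound. The expectations of all these matrices sum to $I$, and the dimension is at most $n_l$.

Thus, except with probability $n_l\exp(-t/(8\rho))$,

$$tL(\mathbf x)\succeq(t-1)L(\mathbf 0)+L(\xi)\succeq L_t/2\succeq L(\mathbf s)/2.$$

Taking $t=1+8\rho(\ln n_l+u)$ gives

$$\Pr\{\Lambda>2+16\rho(\ln n_l+u)\}\le\exp(-u)\qquad(u\ge0).$$

Hence $\|\Lambda\|_m\le2+16\rho\big(\ln n_l+(m!)^{1/m}\big)\le2+32\rho m$. ∎

**Proof of Theorem 2.** Let $U=\{e:0<s_e<1\}$, and assume that $U$ is nonempty. Outside $U$, one has $x_e=s_e$ almost surely. Define

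$$z_e=v_e^\top\Theta^{\mathbf s},\qquad w_e=v_e^\top\Theta^{\mathbf x},\qquad F_e=w_e-z_e.$$

The quantities to be bounded are

$$N_g=\|x_gF_g\|_m\quad(g\in\mathcal L),\qquad \Omega=\Big\|\max_{e\in U}x_e|w_e|\Big\|_m .$$

They are finite because there are finitely many topologies. Also set

$$\Gamma=\max\{3,\ 2(1+\rho),\ \|\Lambda\|_m+1+\rho\}.$$

The proof bounds each $N_g$ in terms of $\sqrt\Omega$, and then bounds $\Omega$ in terms of the $N_e$.

*Step 1: a representation of the error.* Fix a line $g$. Write $F=F_g$, $\varphi=L(\mathbf x)^{-1}v_g$, and $y_e=v_e^\top\varphi$. Since

$$\Theta^{\mathbf x}-\Theta^{\mathbf s}=L(\mathbf x)^{-1}\big(L(\mathbf s)-L(\mathbf x)\big)\Theta^{\mathbf s},$$

one has

$$F=\sum_{e\in U}z_e(s_e-x_e)\,y_e. \tag{13}$$

When $x_g=1$, the matrix $L(\mathbf x)$ dominates both $v_gv_g^\top$ and $L(\mathbf 0)$. Therefore $\varphi^\top L(\mathbf x)\varphi=y_g\le\lambda_g$, which yields

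$$\sum_{e\in\mathcal L}x_ey_e^2\le\lambda_g,\qquad \sum_{e\in\mathcal L}s_ey_e^2\le\Lambda\lambda_g\qquad\text{when }x_g=1. \tag{14}$$

*Step 2: changing one switch.* Fix $e\in U$ and condition on all other statuses. Denote the conditional expectation by $\mathbb E_e$. Superscripts 0 and 1 indicate values at $x_e=0$ and $x_e=1$, and $\pi^0,\pi^1$ are the conditional probabilities. Put $R_e=v_e^\top(L^0)^{-1}v_e\le\rho$.

Since $\det L^1=(1+R_e)\det L^0$, Lemma 1 gives $\pi^0s_e(1+R_e)=\pi^1(1-s_e)$. The Sherman–Morrison formula gives $y_e^0=(1+R_e)y_e^1$. Together these imply

$$\pi^0s_e\,y_e^0=\pi^1(1-s_e)\,y_e^1. \tag{15}$$

In particular, each term of (13) has mean zero. The vectors $v_g$ span the space, so $\mathbb E\,\Theta^{\mathbf x}=\Theta^{\mathbf s}$.

The equation $L^0\Theta^0=q=L^0\Theta^1+v_ew_e^1$ gives

$$F^0-F^1=y_e^0w_e^1=(1+R_e)\,y_e^1w_e^1. \tag{16}$$

Define the nonnegative random variable

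$$\alpha_e=\begin{cases}s_e\,y_e^2,& x_e=0,\\ (1-s_e)(1+R_e)\,y_e^2,& x_e=1.\end{cases}$$

Multiplying (15) by $y_e^0$ shows that

$$\pi^0\alpha_e^0=\pi^1\alpha_e^1. \tag{17}$$

As $m$ is even, the function $u\mapsto u^{m-2}$ is convex. The trapezoid bound for its integral gives, for all real $a$ and $b$,

$$|a^{m-1}-b^{m-1}|\le\frac m2\,|a-b|\,(a^{m-2}+b^{m-2}).$$

Using (15), (16), and (17) in turn,

$$
\begin{aligned}
\big|\mathbb E_e[(s_e-x_e)y_eF^{m-1}]\big|
&=\pi^1(1-s_e)\,|y_e^1|\,\big|(F^0)^{m-1}-(F^1)^{m-1}\big|\\
&\le\frac m2\,\pi^1\alpha_e^1\,|w_e^1|\,\big((F^0)^{m-2}+(F^1)^{m-2}\big)\\
&=\frac m2\,\mathbb E_e\big[\alpha_e|w_e^1|F^{m-2}\big].
\end{aligned} \tag{18}
$$

Here $w_e^1$ is regarded as a random variable that depends only on the statuses other than $x_e$.

*Step 3: a moment inequality.* Multiply (13) by $x_gF^{m-1}$ and take expectations. The left side becomes $N_g^m$. If $g\in U$, the term $e=g$ is at most

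$$Z\lambda_g\,\mathbb E\big[x_g|F|^{m-1}\big]\le Z\lambda_gN_g^{m-1}.$$

For $e\ne g$, the factor $x_g$ is constant under $\mathbb E_e$, so (18) applies. Thus

$$N_g^m\le Z\lambda_gN_g^{m-1}+\frac m2Z\,\mathbb E\Big[x_gF^{m-2}\sum_{e\in U\setminus\{g\}}\alpha_e|w_e^1|\Big]. \tag{19}$$

Introduce

$$V=x_g\sum_{e\in U\setminus\{g\}}\alpha_e,\qquad W=x_g\sum_{e\in U\setminus\{g\}}\alpha_e|w_e^1|^m.$$

By (14), $V\le\lambda_g(\Lambda+1+\rho)$, so $\|V\|_m\le\lambda_g\Gamma$.

By (17), the two values of $x_e$ contribute equally to the expectation of the $e$-th term of $W$. Hence only closed lines need to be considered:

$$\mathbb EW=2\,\mathbb E\Big[x_g\sum_{e\in U\setminus\{g\}}x_e\alpha_e|w_e|^m\Big]\le2(1+\rho)\lambda_g\Omega^m\le\lambda_g\Gamma\,\Omega^m.$$

The first inequality uses (14) again.

Hölder's inequality over the lines gives $x_g\sum_e\alpha_e|w_e^1|\le V^{1-1/m}W^{1/m}$. Hölder's inequality over $\mathbf x$, with exponents $m/(m-2)$, $m$, and $m$, then bounds the expectation in (19) by

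$$N_g^{m-2}\,(\mathbb EV^{m-1})^{1/m}(\mathbb EW)^{1/m}\le N_g^{m-2}\,\lambda_g\Gamma\,\Omega.$$

It follows that $N_g^2\le Z\lambda_gN_g+\frac m2\lambda_g\Gamma Z\Omega$. Therefore, for every line $g$,

$$N_g\le Z\lambda_g+\sqrt{m\lambda_g\Gamma Z\Omega/2}. \tag{20}$$

*Step 4: closing the estimate.* Since $w_e=z_e+F_e$ and $|U|^{1/m}\le2$,

$$\Omega\le Z+\Big(\sum_{e\in U}N_e^m\Big)^{1/m}\le Z+2\max_{e\in U}N_e.$$

For $e\in U$, one has $\lambda_e\le\lambda\le1$. By (20) and the arithmetic–geometric mean inequality,

$$\Omega\le3Z+\sqrt{2m\lambda\Gamma Z\Omega}\le3Z+m\lambda\Gamma Z+\Omega/2.$$

Since $\Gamma\ge3$, this gives $\Omega\le2\Gamma(1+\lambda m)Z$. Substituting into (20),

$$N_g\le\sqrt{\lambda_g}\,Z\Big(1+\Gamma\sqrt{m(1+\lambda m)}\Big). \tag{21}$$

Lemma 2 gives $\Gamma\le33(1+\rho m)$, and hence $N_g\le\Phi\sqrt{\lambda_g}\,Z/2$. By Markov's inequality,

$$\Pr\big\{x_g|F_g|>\Phi\sqrt{\lambda_g}\,Z\big\}\le2^{-m}\le\delta/n_l.$$

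A union bound over the lines, followed by multiplication by $\sqrt{B_g}$, proves (5).

Finally, suppose that $L(\mathbf 1)\preceq\kappa L(\mathbf 0)$. Then $\Lambda\le\kappa$. Also $v_ev_e^\top\preceq(\kappa-1)L(\mathbf 0)$ for $e\in\mathcal S$, so $1+\rho\le\kappa$. Hence $\Gamma\le3\kappa$, and (21) gives $N_g\le4\kappa m\sqrt{\lambda_g}\,Z$ because $m\ge4$. The same union bound proves (5) with $8\kappa m$ in place of $\Phi$. ∎

### C. Proofs of Theorem 3 and Remark 3

The dispatch is unchanged by the rounding, so the cost equals the value of the relaxation.

*The bound (6).* By (2), every flexible line satisfies $|\hat\Delta_e|\le M_e$ and $|\hat\Delta_e-\hat f_e|\le M_e$. Let

$$\mathcal K=\{e\in\mathcal S:\ \hat f_e(\hat\Delta_e-\hat f_e)<0\},\qquad r_e=\hat f_e-s_e\hat\Delta_e.$$

No oriented line belongs to $\mathcal K$. For $e\notin\mathcal K$, the flow $\hat f_e$ lies between $0$ and $\hat\Delta_e$, so $r_e=0$. For $e\in\mathcal K$, one has $s_e=1$ and $|r_e|\le M_e$.

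By (1e), $q(\hat{\mathbf p})=L(\mathbf s)\hat\Theta+\sum_{e\in\mathcal K}r_ea_e$. The returned angles are therefore

$$\Theta=L(\mathbf x)^{-1}L(\mathbf s)\hat\Theta+\sum_{e\in\mathcal K}r_eL(\mathbf x)^{-1}a_e. \tag{22}$$

Apply Theorem 2 to the injection vector $L(\mathbf s)\hat\Theta$, for which $Z\le\max_eM_e/\sqrt{B_e}$. Since $|\hat\Delta_g|\le\bar f_g$, with probability at least $1-\delta$ the first term of (22) produces a flow of absolute value at most

$$\bar f_g+\Phi\sqrt{\lambda_gB_g}\,\max_{e\in\mathcal S}\frac{M_e}{\sqrt{B_e}}$$

on every closed line $g$.

The second term produces the flow $\sqrt{B_g}\sum_{e\in\mathcal K}y_er_e/\sqrt{B_e}$, where $y_e=v_e^\top L(\mathbf x)^{-1}v_g$. All lines in $\mathcal K$ are closed. By (14) and the Cauchy–Schwarz inequality, this flow has absolute value at most

$$\sqrt{\lambda_gB_g}\Big(\sum_{e\in\mathcal K}\frac{M_e^2}{B_e}\Big)^{1/2}.$$

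Open lines carry no flow, so (6) follows.

*Enumeration.* For each line that is not oriented, add to the relaxation either the constraints $f_e\ge0$ and $\Delta_e-f_e\ge0$, or the two reversed constraints. A binary solution satisfies $f_e(\Delta_e-f_e)=0$. For valid bounds, an optimal solution is therefore feasible for at least one of the $2^k$ programs. Rounding the best of their solutions gives $\mathcal K=\emptyset$.

*The bound (7).* Let $B_{\min}$ be the smallest susceptance, and let $f_-$ and $f_+$ be the smallest and largest ratings. The shortest-path bounds give $M_e\le B_ehf_+/B_{\min}$. Hence $\bar f_g\le Hf_g^{\max}$ and $\sqrt{B_g/B_e}\,M_e\le Hf_-$. By (6), the overload is at most $H(1+\Phi+\sqrt k)$. Since $\rho\le H$, this proves (7).

For the last claim, assign to each flexible line $e$ a fixed path $\mathcal P_e$ of at most $h$ lines. The Cauchy–Schwarz inequality gives

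$$v_ev_e^\top\preceq H\sum_{g\in\mathcal P_e}v_gv_g^\top.$$

If $H$ and the degrees are bounded, each fixed line belongs to a bounded number of these paths. Thus $L(\mathbf 1)\preceq\kappa L(\mathbf 0)$ with $\kappa=O(1)$, and $\Phi$ can be replaced by $O(\log n_l)$. ∎

*Remark 3.* For $e\in\mathcal K$, one of $\hat f_e$ and $\hat\Delta_e-\hat f_e$ is positive and the other is negative. By (2), the smaller of their absolute values is at most $\epsilon_e$. The modified choice of $s_e$ thus gives $|r_e|\le\epsilon_e$. Lines in $\mathcal K$ may now be open, but for a closed line $g$ and $\varphi=L(\mathbf x)^{-1}v_g$,

$$\sum_{e\in\mathcal L}y_e^2=\varphi^\top L(\mathbf 1)\varphi\le\kappa\,\varphi^\top L(\mathbf x)\varphi\le\kappa\lambda_g.$$

The proof of (6) applies with this inequality in place of (14) and with $8\kappa m$ in place of $\Phi$. ∎
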